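\documentclass[sigconf, nonacm]{acmart}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The condition of characteristic polynomials under complex Gaussian perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be any complex matrix of size $n$, let $G$ have independent standard
complex Gaussian entries, and let $p$ be the characteristic polynomial of
$A+\sigma G$. We determine the sensitivity of each root of $p$ to relative
errors in the coefficients, with high probability and up to a factor
polynomial in $n$ and $\|A\|_2/\sigma$. It is given by an explicit weight
built from the singular values of $zI-A$. In a Lagrange basis whose nodes
depend only on $A$ and $\sigma$, this sensitivity is polynomially bounded
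with high probability, for every $A$. For $A=0$ and $\sigma=1$ we answer a
question of Moroz: the largest flat condition number of a root is
$n^{3/4+1/\sqrt2+o(1)}$ in probability, although the unweighted condition
number is known to be exponential.

These results rest on a sharp inequality. For every matrix $M$, the centered
exponential moments of $\log|\det(M+G)|$ of all orders greater than $-2$ are
at most those of $\log|\det G|$. In particular the variance is at most
$(\log n+3)/4$, whatever $M$ is.
\end{abstract}

\begin{document}
\maketitle

\section{Introduction}

The eigenvalues of a matrix are the roots of its characteristic polynomial,
but since the work of Wilkinson \cite{Wil} the standard advice has been not
to compute them in this way. The roots can be far more sensitive to the
coefficients than the eigenvalues are to the entries. B\"urgisser, Cucker and
Rocha Cardozo \cite{BCR} gave this advice a probabilistic form. For a complex
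Gaussian matrix of size $n$, they proved that the logarithm of the condition
number of each root has expectation at least proportional to $n$.

The matter also bears on complexity, because well-conditioned polynomials can
now be solved in quasi-linear time \cite{Mor21,Mor22,IM}. A condition number
depends on how perturbations are measured, and the lower bound of \cite{BCR}
uses the unweighted norm of the coefficients. Moroz \cite[\S5.1]{Mor21}
noticed that the eigenvalues of a Gaussian matrix are spread like the roots
of a flat random polynomial, and asked for the flat condition number of its
characteristic polynomial. Behind this lies a broader question: which
characteristic polynomials are well-conditioned, and in which basis?

Smoothed analysis \cite{ST} gives a setting in which to ask this for every
matrix. Adding a small Gaussian matrix to an arbitrary one is known to give
polynomial bounds on the eigenvalue gaps and on the sensitivity of the
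eigenvalues to the entries \cite{BGKS}. Such bounds are not enough here. The
derivative of the characteristic polynomial at a root is a product of $n-1$
differences of eigenvalues. To know it up to a polynomial factor, one needs
the logarithm of a shifted random determinant up to an additive error
$O(\log n)$.

This precision is available for scalar shifts. Without a shift, the squared
modulus of the determinant is a product of independent Gamma variables
\cite{Goo}. Webb and Wong \cite{WW} found the asymptotics of the moments when
the shift lies inside the spectrum. Lambert \cite{Lam} determined the maximum
of the centered logarithm there, and Cipolloni and Landon \cite{CL} extended
this to other entry distributions. For general matrices, the methods based on
concentration of measure lose a power of $n$ in the logarithm \cite{FRZ,RZ}.
Local laws are more precise, but need regularity assumptions on the shift
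\cite{CEHS}. We know of no earlier bound of logarithmic order that holds for
all shifts.

\subsubsection*{Contribution}
Throughout, $G$ is an $n\times n$ matrix of independent complex Gaussian
variables with density $e^{-|z|^2}/\pi$, and $e_n(x)=\sum_{k=0}^n x^k/k!$.

\begin{definition}
Let $\lambda$ be a simple nonzero root of
$p(z)=\sum_{k=0}^n a_kz^k=\sum_{k=0}^n c_kz^k/\sqrt{k!}$. If
$p=\sum_j b_jP_j$ in a basis $\mathcal B=(P_0,\dots,P_n)$, the
\emph{relative condition number} of $\lambda$ in that basis is
\[ \cond_{\mathcal B}(p,\lambda)=
   \frac{\sum_j|b_j|\,|P_j(\lambda)|}{|\lambda|\,|p'(\lambda)|}. \]
We write $\cond(p,\lambda)$ for the monomial basis. The \emph{flat condition
number} of $\lambda$ is
\[ \kappa_f(p,\lambda)=
   \frac{\|c\|_2\,e_n(|\lambda|^2)^{1/2}}{|p'(\lambda)|}. \]
\end{definition}

The first number measures the effect of rounding the $b_j$ to floating-point
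numbers. The second is the first-order displacement of $\lambda$ under a
perturbation of $c$, relative to $\|c\|_2$. Given a matrix $A$ and
$\sigma>0$, define
\begin{align*}
\omega(z)^2&=\int_0^\infty
 \det\big((zI-A)^H(zI-A)+\sigma^2wI\big)\,e^{-w}\,dw,\\
\Omega(r)&=\max_{|z|=r}\omega(z).
\end{align*}
Our main result holds for every $A$.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $C$ with the following property. Let
$A\in\C^{n\times n}$, $\sigma>0$ and $T\ge n+1+\|A\|_2/\sigma$, and let
$p(z)=\det(zI-A-\sigma G)$. With probability at least $1-C/T$, every root
$\lambda$ of $p$ is simple and nonzero and satisfies
\[ C^{-1}T^{-14}\,\frac{\Omega(|\lambda|)}{\omega(\lambda)}
   \le\cond(p,\lambda)\le
   C\,T^{24}\,\frac{\Omega(|\lambda|)}{\omega(\lambda)} \]
and
\[ \cond_{\mathcal L}(p,\lambda)\le C\,T^{24}. \]
Here $\mathcal L$ is the Lagrange basis at $n+1$ nodes that depend only on
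$A$ and $\sigma$.
\end{theorem}

After smoothing, the characteristic polynomial is thus well-conditioned in a
basis fixed before the noise is drawn. What the monomials lose, up to a
polynomial factor, is the failure of $\omega$ to be invariant under
rotations. Table~\ref{tab:ex} gives three examples. We have not tried to
optimize the exponents $14$ and $24$. In the case raised by Moroz we find the
exact exponent.

\begin{theorem}\label{thm:flat}
Let $p(z)=\det(zI-G)$. As $n\to\infty$,
\[ \frac{\log\max_\lambda\kappa_f(p,\lambda)}{\log n}
   \longrightarrow\frac34+\frac1{\sqrt2}\quad\text{in probability}. \]
Moreover, $\max_\lambda\cond(p,\lambda)\le n\log n$ with probability tending
to $1$.
\end{theorem}

The flat condition number of \cite{Mor21} is a maximum over all points rather
than over the roots. Taken over the whole plane it is infinite, since
$p(x)e^{-x^2/2}$ and its derivative tend to $0$. We show in
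Section~\ref{sec:upper} that over the disk of radius $\sqrt n$ it is
polynomially bounded with high probability.

The solver of Imbach and Moroz \cite{IM} finds the roots of relative
condition number below $2^m$ in time quasi-linear in the size of the $m$-bit
floating-point representation of the polynomial. By Theorem~\ref{thm:flat},
$m=O(\log n)$ is enough for a Gaussian matrix with high probability. Our
results concern conditioning only. We do not study the cost of computing the
coefficients or the nodes.

Both theorems depend on the fact that no shift can increase the fluctuations
of a Gaussian determinant. Let $\psi=\Gamma'/\Gamma$.

\begin{theorem}\label{thm:comp}
For $M\in\C^{n\times n}$, let $\Lambda_M=\log|\det(M+G)|$. For every $M$ and
every real $\gamma>-2$,
\[ \E\,e^{\gamma(\Lambda_M-\E\Lambda_M)}\le
   \prod_{j=1}^n\frac{\Gamma(j+\gamma/2)}{\Gamma(j)}\,e^{-\gamma\psi(j)/2}
   \le C_\gamma\,n^{\gamma^2/8}, \]
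where $C_\gamma$ depends only on $\gamma$. The first inequality is an
equality for $M=0$. In particular,
$\Var\Lambda_M\le\Var\Lambda_0\le(\log n+3)/4$.
\end{theorem}

The idea of the proof is to expand the moments of the determinant over
partitions and to move $M$ to $0$ along a well-chosen path. Along this path,
the logarithmic derivative of a moment is expressed by the mean of a monotone
function of a random partition. The FKG inequality then compares different
exponents.

\begin{table}
\begin{tabular}{|l|c|c|}
\hline
$A$ & $\omega(z)^2$ & $\log\cond(p,\lambda)$\\ \hline
$0$ & $n!\,e_n(|z|^2)$ & $O(\log n)$\\ \hline
Nilpotent Jordan block & radial & $O(\log n)$\\ \hline
$I$, for $|\lambda|\le\sqrt n/2$ & $n!\,e_n(|z-1|^2)$ &
 $|\lambda|+\re\lambda+O(\log n)$\\ \hline
\end{tabular}
\caption{Theorem~\ref{thm:smooth} for $\sigma=1$ and $T=n+2$. A nilpotent
Jordan block $A$ is unitarily similar to every $e^{i\theta}A$, so its weight
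is radial.}
\label{tab:ex}
\end{table}

Section~\ref{sec:prelim} proves Theorem~\ref{thm:comp}.
Sections~\ref{sec:smooth} and~\ref{sec:flat} deduce
Theorems~\ref{thm:smooth} and~\ref{thm:flat}. Section~\ref{sec:ext} gives two
consequences for the spectrum and lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The closed disk of center $z$ and radius $r$ is $D(z,r)$. Integrals over $\C$
are taken with respect to area. The letter $C$ denotes positive constants
that may change from line to line. They are absolute unless a subscript shows
a dependence. We use freely that $e^x/2\le e_n(x)\le e^x$ for $0\le x\le n$.

Partitions are ordered by inclusion of their diagrams. For a partition $\mu$,
let $[\alpha]_\mu$ be the product of $\alpha+j-i$ over its boxes $(i,j)$. Let
$h_\mu$ be the inverse of the product of its hook lengths, and $S_\mu$ its
Schur polynomial. If $\mu$ has at most $k$ parts and $m_j=\mu_j+k-j$, then
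\cite[Chapter~I]{Mac}
\begin{equation}\label{eq:schur}
h_\mu=\frac{\prod_{i<j}(m_i-m_j)}{\prod_jm_j!},\qquad
S_\mu(x_1,\dots,x_k)=\frac{\det(x_i^{m_j})}{\det(x_i^{k-j})}.
\end{equation}
We also have $\sum_\mu h_\mu S_\mu(x)=e^{\sum x_i}$.

\subsection{Moments of a shifted determinant}

Let $x_1\ge\dots\ge x_n\ge0$ be the eigenvalues of $M^HM$, and let $s>-1$.
The moments of a noncentral complex Wishart determinant are classical (see
\cite{Jam}):
\begin{equation}\label{eq:james}
\E|\det(M+G)|^{2s}=F_s(x)\prod_{j=1}^n\frac{\Gamma(j+s)}{\Gamma(j)},
\end{equation}
where, summing over partitions with at most $n$ parts,
\[ F_s(x)=e^{-\sum x_i}\sum_\mu w_s(\mu)S_\mu(x),\qquad
   w_s(\mu)=h_\mu\frac{[n+s]_\mu}{[n]_\mu}. \]
Indeed, the left side of \eqref{eq:james} equals
$e^{-\sum x_i}\E[|\det G|^{2s}e^{2\re\tr M^HG}]$. Averaging the exponential
over $G\mapsto UGV$, with $U$ and $V$ unitary, turns it into
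$\sum_\mu S_\mu(x)S_\mu(G^HG)/[n]_\mu^2$. One concludes with
\[ \E\big[|\det G|^{2s}S_\mu(G^HG)\big]
   =h_\mu[n]_\mu[n+s]_\mu\prod_j\frac{\Gamma(j+s)}{\Gamma(j)}. \]
All terms are nonnegative, and $w_s(\mu)\le h_\mu(1+|s|)^{|\mu|}$. Hence the
series is entire in $x$ and can be differentiated term by term.

For the next two lemmas, assume that $x_1,\dots,x_k>0$ and that the other
$x_i$ vanish. Only partitions with at most $k$ parts then contribute. Let
$\E_s$ be the mean for the probability on these partitions that is
proportional to $w_s(\mu)S_\mu(x)$, and put
\[ H(\mu)=\prod_{j=1}^k\Big(1-\frac1{\mu_j+n-j+1}\Big). \]
This function takes values in $[0,1]$ and is nondecreasing in $\mu$.

\begin{lemma}\label{lem:der}
Let $\partial=\sum_{i=1}^k\partial/\partial x_i$. Then
$\partial\log F_s=s(1-\E_sH)$.
\end{lemma}
\begin{proof}
The denominator of $S_\nu$ in \eqref{eq:schur} is annihilated by $\partial$.
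Differentiating the numerator column by column shows that $\partial S_\nu$ is
the sum of the $(m_j+1)S_\mu$, over the partitions $\mu$ obtained from $\nu$
by removing a box from some row $j$. Here $m_j=\mu_j+k-j$. Put $q=n-k+1$ and
\[ \pi_j=\prod_{i\ne j}\Big(1+\frac1{m_j-m_i}\Big). \]
If $\nu$ is $\mu$ with a box added in row $j$, then \eqref{eq:schur} gives
\[ (m_j+1)\,w_s(\nu)=w_s(\mu)\,\pi_j\Big(1+\frac s{m_j+q}\Big). \]
If no box can be added in row $j$, then $m_{j-1}=m_j+1$ and $\pi_j=0$.
Therefore
\[ \partial\log F_s=-k+\E_s\sum_{j=1}^k\pi_j\Big(1+\frac s{m_j+q}\Big). \]
Now use the partial fraction decomposition
\[ \prod_{i=1}^k\Big(1+\frac1{y-m_i}\Big)=1+\sum_{j=1}^k\frac{\pi_j}{y-m_j}. \]
Expanding at infinity gives $\sum_j\pi_j=k$. Evaluating at $y=-q$ gives
$\sum_j\pi_j/(m_j+q)=1-H(\mu)$.
\end{proof}

We recall the FKG inequality \cite{FKG}. On a finite distributive lattice, if
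a positive weight satisfies $w(a\vee b)w(a\wedge b)\ge w(a)w(b)$, then any
two nondecreasing functions are nonnegatively correlated under the associated
probability. The lattice condition is known for Schur functions \cite{LPP},
and FKG was applied to partitions in \cite{Bjo}. We check directly what we
need.

\begin{lemma}\label{lem:fkg}
The mean $\E_sH$ is nondecreasing in $s\in(-1,\infty)$.
\end{lemma}
\begin{proof}
Write $S_\mu(x)$ as a sum of monomials over the Gelfand--Tsetlin patterns
with top row $\mu$. These patterns form a distributive lattice under
entrywise minimum and maximum. Give each pattern the weight $w_s(\mu)$ times
its monomial.

The exponents of the monomial are linear in the entries. The ratio
$[n+s]_\mu/[n]_\mu$ and the product $\prod_jm_j!$ are products of functions
of one entry. All these factors satisfy the lattice condition with equality.
There remain the factors $m_i-m_j$ with $i<j$. For two patterns, the numbers
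\[ \max(m_i,m_i')-\max(m_j,m_j'),\qquad\min(m_i,m_i')-\min(m_j,m_j') \]
lie between $m_i-m_j$ and $m_i'-m_j'$ and have the same sum. Their product is
thus at least $(m_i-m_j)(m_i'-m_j')$, and the lattice condition holds.

For $s'>s$, the ratio $w_{s'}(\mu)/w_s(\mu)$ is a product over the boxes of
factors greater than $1$, so it is nondecreasing in $\mu$. Apply FKG to this
ratio and to $H$, on the patterns with $\mu_1\le N$. Letting $N\to\infty$
gives $\E_{s'}H\ge\E_sH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Consider the path $x_i(t)=\max(x_i-t,0)$ for $0\le t\le x_1$. It joins $x$ to
$0$, and $F_s(0)=1$. On an interval where exactly $k$ coordinates are
positive, Lemmas~\ref{lem:der} and~\ref{lem:fkg} give
\[ -\frac d{dt}\log F_s(x(t))=s(1-\E_sH)\le s(1-\E_0H), \]
for both signs of $s$. Integrating, we get $\log F_s(x)\le su$ for all
$s>-1$, with a number $u$ that does not depend on $s$.

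Both sides vanish at $s=0$. By \eqref{eq:james}, the left side is
differentiable there, with derivative $2(\E\Lambda_M-\E\Lambda_0)$. So $u$
equals this derivative. Taking $s=\gamma/2$ in \eqref{eq:james}, with
$2\E\Lambda_0=\sum_j\psi(j)$, gives the first inequality and the case of
equality.

The logarithm of the $j$-th factor is $\gamma^2/(8j)+O_\gamma(1/j^2)$, which
gives the second inequality. Comparing the terms of order $2$ at $\gamma=0$
gives $\Var\Lambda_M\le\frac14\sum_j\psi'(j)$. Finally,
$\psi'(j)\le1/j+1/j^2$.
\end{proof}

\section{Smoothed case}\label{sec:smooth}

Dividing $A$ and $z$ by $\sigma$ does not change the relative condition
numbers, so we take $\sigma=1$. Let
\[ \varphi(z)=\E\log|p(z)|,\qquad\Psi(z)=\log|p(z)|-\varphi(z). \]
Theorem~\ref{thm:comp} with $M=zI-A$ gives, for all $z$ and all $\gamma>-2$,
\begin{equation}\label{eq:mom}
\E\,e^{\gamma\Psi(z)}\le C_\gamma n^{\gamma^2/8}.
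\end{equation}

\subsection{Bound on the weight}

\begin{lemma}\label{lem:weight}
We have $\omega(z)^2=\E|p(z)|^2$, and $\log\omega$ is $\sqrt n$-Lipschitz.
Moreover $e^\varphi\le\omega\le Cn^{1/4}e^\varphi$, and for $0<\gamma<2$,
\begin{equation}\label{eq:neg}
\E\big(\omega(z)/|p(z)|\big)^\gamma\le C_\gamma\,n^{\gamma/4+\gamma^2/8}.
\end{equation}
\end{lemma}
\begin{proof}
Let $x_i$ be the squared singular values of $zI-A$, and let
$Q(w)=\prod_i(x_i+w)$. By unitary invariance we may replace $zI-A$ with a
diagonal matrix and expand the determinant in principal minors of $G$. These
are orthogonal, and a minor of size $k$ has second moment
$k!=\int_0^\infty w^ke^{-w}dw$. Hence
$\E|p(z)|^2=\int_0^\infty Qe^{-w}dw=\omega(z)^2$.

Let $y_i=\partial\log\omega^2/\partial x_i\ge0$. We have $x_iy_i\le1$, since
$\omega^2$ is affine in $x_i$ with nonnegative coefficients. Integration by
parts gives $\sum_iy_i=\omega^{-2}\int_0^\infty Q'e^{-w}dw\le1$. Each
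singular value is $1$-Lipschitz in $z$, so the Lipschitz constant of
$\log\omega$ is at most the supremum of
$\sum_i\sqrt{x_i}\,y_i\le\sum_i\sqrt{y_i}\le\sqrt n$.

Finally $\omega^2=e^{2\varphi}\E e^{2\Psi}$. Jensen's inequality and
\eqref{eq:mom} give the bounds on $\omega$. Applying \eqref{eq:mom} with
exponent $-\gamma$ then gives \eqref{eq:neg}.
\end{proof}

\subsection{Bounds on $p$ and on its derivative}

\begin{lemma}\label{lem:event}
With probability at least $1-C/T$, the following hold.
\begin{enumerate}
\item[(a)] $|p(z)|\le T\omega(z)$ and $|p'(z)|\le eT^2\omega(z)$ for all $z$.
\item[(b)] Every root satisfies $C^{-1}T^{-4}\le|\lambda|\le2T^2$.
\item[(c)] $\max(|p(z)|,|p'(z)|)\ge C^{-1}T^{-18}\omega(z)$ for
$|z|\le2T^2$.
\item[(d)] $\max_{|z|=|\lambda|}|p(z)|\ge C^{-1}T^{-10}\Omega(|\lambda|)$ for
every root $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Diagonalizing the second moment matrix of the coefficients, write
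$p=\sum_j\xi_jq_j$ with at most $n+1$ deterministic polynomials $q_j$ and
orthonormal random variables $\xi_j$. Then $\omega^2=\sum_j|q_j|^2$, so
$|p|\le\|\xi\|_2\,\omega$. By Markov's inequality and \eqref{eq:neg}, each of
the following fails with probability at most $C/T$:
\begin{gather}
\|\xi\|_2\le T,\qquad\|G\|_F\le T^{3/2},\qquad|p(0)|\ge T^{-2}\omega(0),
\notag\\
\int_{D(0,3T^2)}(\omega/|p|)^{3/2}\le T^6.\label{eq:int}
\end{gather}
Assume that all four hold.

On $D(z,1/T)$ the weight stays within a factor $e$ of $\omega(z)$. By
Cauchy's estimates, the $k$-th Taylor coefficient of $p$ at $z$ has modulus
at most $eT^{k+1}\omega(z)$. This proves (a) and shows that, for
$|u|\le1/(2T)$,
\begin{equation}\label{eq:taylor}
|p(z+u)-p(z)-p'(z)u|\le2eT^3|u|^2\omega(z).
\end{equation}
The upper bound in (b) follows from $|\lambda|\le\|A\|_2+\|G\|_F$. The lower
bound follows from the bound on $|p(0)|$, because
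$|p'|\le e^2T^2\omega(0)$ on $D(0,1/T)$.

For (c), suppose that $|p(z)|$ and $|p'(z)|$ are at most $\delta\omega(z)$,
with $0<\delta\le1$. By \eqref{eq:taylor}, $|p|\le C\delta\omega$ on the disk
of center $z$ and radius $\sqrt\delta/(2T^{3/2})$. Then \eqref{eq:int} gives
$\delta T^{-3}\delta^{-3/2}\le CT^6$, that is, $\delta\ge C^{-1}T^{-18}$.

For (d), let $r=|\lambda|$ and choose $z$ with $|z|=r$ and
$\omega(z)=\Omega(r)$. Consider the disk of radius
$\min(r,1/T)/2\ge C^{-1}T^{-4}$ that is internally tangent to $D(0,r)$ at
$z$. On this disk $\omega\ge\Omega(r)/e$, and $|p|$ is at most its maximum
$m$ on the circle of radius $r$. So \eqref{eq:int} gives
$(\Omega(r)/m)^{3/2}\le CT^{14}$, which implies (d).
\end{proof}

\subsection{Condition numbers}

The nodes are given by the classical argument of Fekete.

\begin{lemma}\label{lem:nodes}
Let $w$ be a positive function on $\C$ such that $(1+|z|)^m/w(z)$ is bounded.
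There are distinct points $z_0,\dots,z_m$ whose Lagrange polynomials satisfy
$|\ell_j(z)|\,w(z_j)\le2w(z)$ for all $j$ and $z$.
\end{lemma}
\begin{proof}
The quantity $\prod_{i<j}|z_i-z_j|/\prod_jw(z_j)$ is bounded. Choose points
where it is at least half of its supremum. Replacing $z_j$ with $z$
multiplies it by $|\ell_j(z)|w(z_j)/w(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We work on the event of Lemma~\ref{lem:event}. By (a), (b) and (c), every
root satisfies
\[ C^{-1}T^{-22}\omega(\lambda)\le|\lambda p'(\lambda)|
   \le CT^4\omega(\lambda). \]
The sum $\sum_k|a_k||\lambda|^k$ is between $1$ and $n+1$ times the maximum
of $|p|$ on the circle of radius $|\lambda|$. By (a) and (d), it is therefore
between $C^{-1}T^{-10}\Omega(|\lambda|)$ and $T^2\Omega(|\lambda|)$. This
proves the bounds in the monomial basis.

Since $\omega(z)^2\ge\max(n!,|\det(zI-A)|^2)$, Lemma~\ref{lem:nodes} applies
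to $w=\omega$ and $m=n$. For these nodes, (a) gives
\[ \sum_j|p(z_j)||\ell_j(z)|\le2T^2\omega(z)\quad\text{for all }z, \]
and the bound on $\cond_{\mathcal L}$ follows.
\end{proof}

The same estimates control finite perturbations. Round the values $p(z_j)$
with relative error at most $\eta$, or round the coefficients $a_k$ if
$\omega$ is radial. Then $p$ changes by at most $2\eta T^2\omega$. By
\eqref{eq:taylor} and (c), we have
$|p(\lambda+u)|\ge C^{-1}T^{-18}|u|\,\omega(\lambda)$ for
$|u|\le C^{-1}T^{-21}$. If $\eta T^{41}$ is below a small absolute constant,
Rouch\'e's theorem shows that the rounded polynomial has exactly one root in
each of the disjoint disks $D(\lambda,C\eta T^{20})$. Thus $O(\log T)$
significant bits are enough to isolate all the eigenvalues.

\section{Flat case}\label{sec:flat}

Now $A=0$ and $\sigma=1$, so $\omega(z)^2=n!\,e_n(|z|^2)$. Parseval's
identity on circles gives $\E|c_k|^2=n!$. We have
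\begin{equation}\label{eq:kf}
\kappa_f(p,\lambda)=\frac{\|c\|_2}{\sqrt{n!}}\cdot
 \frac{\omega(\lambda)}{|p'(\lambda)|},\qquad
\|c\|_2^2=\frac1\pi\int|p|^2e^{-|z|^2}.
\end{equation}
The eigenvalues $\lambda_i$ have joint density \cite{Gin}
\[ \frac1{\pi^n\prod_{k=1}^nk!}\prod_{i<j}|\lambda_i-\lambda_j|^2\,
   e^{-\sum_i|\lambda_i|^2}. \]

\subsection{Upper bounds}\label{sec:upper}

Let $\tilde p$ and $\tilde\omega$ be the polynomial and the weight in size
$n-1$. Singling out one eigenvalue in the density gives, for $h\ge0$,
\begin{equation}\label{eq:palm}
\E\sum_\lambda\frac{h(\lambda)}{|p'(\lambda)|^s}=
\frac1{\pi(n-1)!}\int h(z)\,e^{-|z|^2}\,\E|\tilde p(z)|^{2-s}.
\end{equation}

\begin{lemma}\label{lem:palm}
For $2<s<4$,
\[ \E\sum_\lambda\big(\omega(\lambda)/|p'(\lambda)|\big)^s
   \le C_s\,n^{1+s/4+s^2/8}. \]
\end{lemma}
\begin{proof}
By \eqref{eq:neg} with $\gamma=s-2$, we have
$\E|\tilde p|^{2-s}\le C_sn^{s^2/8-s/4}\tilde\omega^{2-s}$. Also
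$\omega^2\le(n+|z|^2)\tilde\omega^2$. So \eqref{eq:palm} with $h=\omega^s$ is
at most
\[ C_s\,n^{s^2/8-s/4}\int_0^\infty(n+x)^{s/2}e_{n-1}(x)e^{-x}\,dx. \]
Each of the $n$ terms of $e_{n-1}$ contributes at most $C_sn^{s/2}$ to the
integral.
\end{proof}

Take $s=2\sqrt2$, and recall that $\E\|c\|_2^2=(n+1)\,n!$. Markov's
inequality and \eqref{eq:kf} give, for $t\ge1$,
\begin{equation}\label{eq:up}
\mathbb P\Big(\max_\lambda\kappa_f(p,\lambda)>t\,n^{3/4+1/\sqrt2}\Big)\le C/t.
\end{equation}

For the relative condition number, the Cauchy--Schwarz inequality gives
$\cond(p,\lambda)\le\kappa_f(p,\lambda)/|\lambda|$. By \eqref{eq:palm} with
$s=0$, the probability of a root in $D(0,1/\log n)$ is at most $1/\log^2n$.
By \eqref{eq:palm} with $s=2$,
\[ \E\sum_{|\lambda|>1/\log n}\frac{\omega(\lambda)^2}{|\lambda p'(\lambda)|^2}
   =n\int_{1/\log^2n}^\infty e_n(x)e^{-x}\frac{dx}x\le Cn\log n. \]
With \eqref{eq:kf}, this proves the last assertion of Theorem~\ref{thm:flat}.

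Finally, let $f(x)=p(xe^{i\theta})e^{-x^2/2}$. The number defined in
\cite{Mor21} is the maximum of $\|c\|_2/\max(|f(x)|,|f'(x)|)$ over $x$ and
$\theta$. We have $|p'(xe^{i\theta})|e^{-x^2/2}\le|f'(x)|+|xf(x)|$. So
Lemma~\ref{lem:event}(c) with $T=n+1$ shows that, with probability at least
$1-C/n$, this maximum restricted to $|x|\le\sqrt n$ is at most $Cn^{20}$.

\subsection{Moments of smooth statistics}

For the lower bound we need that $\Psi$ takes large values of both signs. Our
route is the one used by Lambert \cite{Lam} for the maximum of $\Psi$. We
estimate exponential moments of smooth statistics, as in \cite{AHM,Lam}, and
then run a truncated second moment argument, as in \cite{Ber}. We give the
details, since we need negative values of $\Psi$ and must transfer them to
$p'$ at a root.

Let $B_j=D(0,\sqrt n/j)$. For real functions $g$ and $h$, put
\[ N(g)=\sum_ig(\lambda_i)-\E\sum_ig(\lambda_i),\qquad
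   Q(g,h)=\frac1{4\pi}\int\nabla g\cdot\nabla h. \]

\begin{lemma}\label{lem:laplace}
Let $g$ be of class $C^3$ and supported in $B_2$, with $\|D^2g\|\le1/4$ and
$|g|\le b\log n$. Let $m(z)=\sup_w\|D^3g(w)\|/(1+|w-z|)^3$. Then
\[ \log\E e^{N(g)}=\tfrac12Q(g,g)+O\Big(\|g\|_\infty\int m\Big)+O_b(1/n). \]
\end{lemma}
\begin{proof}
When their law is tilted by $e^{\sum g(\lambda_i)}$, the eigenvalues form an
orthogonal polynomial ensemble. Its intensity is given by the extremal
property of the reproducing kernel:
\[ J_g(z)=\sup_{\deg q<n}
   \frac{|q(z)|^2e^{-|z|^2+g(z)}}{\int|q(w)|^2e^{-|w|^2+g(w)}}. \]
We claim that, for $z\in B_2$ and $\beta=1-\Delta g(z)/4\in[7/8,9/8]$,
\begin{equation}\label{eq:dens}
J_g(z)=\beta/\pi+O(m(z))+O_b(n^{-3}).
\end{equation}
The lemma follows by applying this to $tg$, since
$\log\E e^{N(g)}=\int_0^1\int g\,(J_{tg}-J_0)\,dt$.

Write $u=w-z$. Taylor's formula gives
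\[ e^{-|w|^2+g(w)}=|K(w)|^{-2}e^{-\beta|u|^2+\varepsilon(w)}, \]
where $K$ is the exponential of a holomorphic quadratic polynomial, and
\[ |\varepsilon(w)|\le\bar\varepsilon(u)
   :=\min\big(|u|^2/4,\ m(z)(1+|u|)^6\big). \]
The two integrals $\int e^{-\beta|u|^2\pm\bar\varepsilon(u)}$ lie between
positive absolute constants and are equal to $\pi/\beta+O(m(z))$. Since
$|q/K|^2$ is subharmonic and $\bar\varepsilon$ is radial,
\[ \int|q|^2e^{-|w|^2+g}\ge
   |q(z)/K(z)|^2\int e^{-\beta|u|^2-\bar\varepsilon(u)}. \]
This gives the upper bound in \eqref{eq:dens}.

The choice $q=K$ would give the lower bound, but $K=\sum_kK_kw^k$ must be
truncated. We have $|K(w)|^2\le n^be^{|w|^2-|u|^2/2}$, and so
\[ \sum_k|K_k|^2k!\,(4/3)^k=\frac3{4\pi}\int|K|^2e^{-3|w|^2/4}
   \le Cn^be^{|z|^2/2}\le Cn^be^{n/8}. \]
As $\log(4/3)>1/8$, the sum $\sum_{k\ge n}|K_k|^2k!$ is exponentially small.
Up to a factor $\pi n^b$, this sum bounds both the squared weighted norm of
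the tail of $K$ and its squared weighted value at $z$. Taking for $q$ the
part of $K$ of degree less than $n$ proves the lower bound.
\end{proof}

The function $\varphi$ is radial and $\Delta\varphi=2\pi J_0$. Also
$2\varphi(0)=\sum_j\psi(j)=\log n!-\frac12\log n+O(1)$. Hence, on $B_2$,
\begin{equation}\label{eq:phi}
2\varphi(z)=\log n!-\tfrac12\log n+|z|^2+O(1).
\end{equation}
In particular $\omega\ge C^{-1}n^{1/4}e^\varphi$ on $B_2$.

\subsection{Local averages of $\Psi$}

Fix a smooth radial probability density $\chi$ supported in the unit disk.
Let $\chi_\rho=\rho^{-2}\chi(\cdot/\rho)$, $\Psi_\rho=\Psi*\chi_\rho$ and
$L_\rho=\log|\cdot|*\chi_\rho$. For $z\in B_5$ and
$1\le\rho\le R\le\sqrt n/4$, define
\[ g_{z,\rho,R}=(L_\rho-L_R)(\cdot-z),\qquad
   N(g_{z,\rho,R})=\Psi_\rho(z)-\Psi_R(z). \]
This function is supported in $D(z,R)\subset B_2$. At a point $w$, it equals
$-\log^+(R/\max(\rho,|w-z|))+O(1)$, and its derivatives of order $k=1,2,3$
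are $O((\rho+|w-z|)^{-k})$. Since $\Delta L_\rho=2\pi\chi_\rho$, integration
by parts gives
\begin{equation}\label{eq:cov}
Q(g_{z,\rho,R},g_{z',\rho',R})
 =\tfrac12\log^+\frac R{\max(\rho,\rho',|z-z'|)}+O(1).
\end{equation}
The left side is exactly $0$ when $|z-z'|\ge2R$.

Let $g$ be a linear combination of at most three such functions, with the
same $R$, with coefficients bounded by a fixed $t\ge1$, and with inner radii
at least $\rho\ge C\sqrt t$. Then $\|D^2g\|\le1/4$ and $\int m\le Ct/\rho$.
Lemma~\ref{lem:laplace} gives
\begin{equation}\label{eq:lap}
\log\E e^{N(g)}=\tfrac12Q(g,g)
 +O\Big(\frac{t^2(1+\log(R/\rho))}\rho\Big)+O_t(1/n).
\end{equation}
From now on we fix $\delta\in(0,1/10)$ and put $r=n^\delta$ and
$R=n^{1/2-\delta}$. Let $r_0$ be a large constant depending on $\delta$.

\begin{lemma}\label{lem:unif}
With probability tending to $1$, the following hold for all $z\in B_5$.
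\begin{enumerate}
\item[(a)] $|\Psi_R(z)|+|\Psi_{r_0}(z)-\Psi_r(z)|\le C\sqrt\delta\log n$.
\item[(b)] $|\nabla\Psi_r(z)|\le C(\log n)/r$.
\item[(c)] $p$ has a root in $D(z,\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\rho,\rho')$ be one of the pairs $(r_0,r)$, $(r_0,\log n)$ and
$(R,\sqrt n/4)$. For large $n$ we have $\rho'/\rho\le n^\delta$. With
$t=\delta^{-1/2}$, formulas \eqref{eq:cov} and \eqref{eq:lap} give
$\E e^{\pm t(\Psi_\rho(z)-\Psi_{\rho'}(z))}\le n^C$. Therefore
\begin{equation}\label{eq:incr}
|\Psi_\rho(z)-\Psi_{\rho'}(z)|\le C\sqrt\delta\log n
\end{equation}
except with probability $2n^{-4}$. The function $\Psi_\rho-\Psi_{\rho'}$ is
$Cn$-Lipschitz. A union bound over a grid of mesh $1/n$, which has $O(n^3)$
points, shows that \eqref{eq:incr} holds on all of $B_5$ with probability
$1-O(1/n)$.

On $B_5$ we have $|\Psi_{\sqrt n/4}|\le Cn^{-1}\int_{B_2}|\Psi|$. The right
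side has expectation $O(\sqrt{\log n})$ by Theorem~\ref{thm:comp}. Together
with \eqref{eq:incr}, this proves (a).

By \eqref{eq:mom}, $\int_{B_2}e^{|\Psi|}\le n^2$ with probability tending to
$1$. By Jensen's inequality, the mean of $|\Psi|$ on $D(z,r)$ is then at most
$2\log n$. Since $\nabla\Psi_r=\Psi*\nabla\chi_r$, we get (b).

If $p$ has no root in $D(z,\log n)$, then $\log|p|$ is harmonic there. By
\eqref{eq:phi}, this gives
$\Psi_{r_0}(z)-\Psi_{\log n}(z)\ge C^{-1}\log^2n$ for large $n$, which
contradicts \eqref{eq:incr}.
\end{proof}

\begin{lemma}\label{lem:second}
With probability tending to $1$,
\begin{gather*}
\int_{B_6}e^{2(\Psi_r-\Psi_R)}\ge C^{-1}n^{3/2-2\delta},\\
\min_{B_6}\,(\Psi_r-\Psi_R)\le-\big(1/\sqrt2-4\delta\big)\log n.
\end{gather*}
\end{lemma}
\begin{proof}
Let $\gamma\in\{2,-2\sqrt2\}$. Call \emph{scale} any radius $\rho=2^jr$ in
$[r,R]$. For $z\in B_6$, put
\[ Y_z(\rho)=\Psi_\rho(z)-\Psi_R(z),\qquad
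   V(\rho)=\tfrac12\log(R/\rho)\le\tfrac14\log n, \]
and $W_z=e^{\gamma Y_z(r)}/\E e^{\gamma Y_z(r)}$. Let $\mathcal G_z$ be the
event that $|Y_z(\rho)-\gamma V(\rho)|\le\frac\delta2\log n$ at every scale.
Let $Z$ be the mean of $W_z\mathbf 1_{\mathcal G_z}$ over $z\in B_6$. We show
that $Z\to1$ in probability. Below, all inner radii are at least $r$, so the
error in \eqref{eq:lap} is uniformly $o(1)$.

By \eqref{eq:cov} and \eqref{eq:lap}, for $t=\pm2\delta$,
\[ \E\big[W_ze^{t(Y_z(\rho)-\gamma V(\rho))}\big]
   \le Ce^{t^2V(\rho)/2}\le Cn^{\delta^2/2}. \]
Markov's inequality at each of the $O(\log n)$ scales gives
$\E[W_z\mathbf 1_{\mathcal G_z^c}]\le Cn^{-\delta^2/2}\log n$. So $\E Z\to1$.

For the second moment, first let $|z-z'|\ge2R$. The test functions have
disjoint supports, so $\E[W_zW_{z'}]=1+o(1)$. Otherwise, choose a scale
$\rho$ within a factor $4$ of $\max(r,|z-z'|)$. By \eqref{eq:cov}, the form
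$Q$ takes the value $V(\rho)+O(1)$ on any two of the three test functions
that define $Y_z(r)$, $Y_{z'}(r)$ and $Y_z(\rho)$. It takes the same value on
the third one paired with itself. Hence
\begin{align*}
\E[W_zW_{z'}\mathbf 1_{\mathcal G_z}]
&\le n^{|\gamma|\delta/2}\,
  \E\big[W_zW_{z'}e^{-\gamma(Y_z(\rho)-\gamma V(\rho))}\big]\\
&\le Cn^{\sqrt2\delta}e^{\gamma^2V(\rho)/2}
 \le Cn^{\sqrt2\delta}(R/\rho)^2.
\end{align*}
The pairs assigned to $\rho$ form a fraction $O(\rho^2/n)$ of all pairs, and
$R^2/n=n^{-2\delta}$. Thus the close pairs contribute
$O(n^{(\sqrt2-2)\delta}\log n)$ in total. It follows that $\E Z^2\le1+o(1)$,
and $Z\to1$ in probability.

For $\gamma=2$, we have $\E e^{2Y_z(r)}\ge C^{-1}R/r$, and $Z\ge1/2$ gives
the first assertion. For $\gamma=-2\sqrt2$, $Z>0$ implies that some
$\mathcal G_z$ holds. Since $V(r)=(1/4-\delta)\log n$, this gives the second.
\end{proof}

\subsection{Lower bound}

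\begin{proof}[End of the proof of Theorem~\ref{thm:flat}]
Assume the conclusions of Lemmas~\ref{lem:unif} and~\ref{lem:second}, with
$n$ large. By Jensen's inequality,
\[ \int_{B_2}e^{2\Psi}\ge\int_{B_6}e^{2\Psi_r}\ge n^{3/2-C\sqrt\delta}. \]
With \eqref{eq:kf} and \eqref{eq:phi}, this gives
$\|c\|_2/\sqrt{n!}\ge n^{1/2-C\sqrt\delta}$.

Let $z\in B_6$ attain the minimum in Lemma~\ref{lem:second}, and let
$\lambda\in B_5$ be a root at distance at most $\log n$ from $z$.
Lemma~\ref{lem:unif}(a,b) gives
\[ \Psi_{r_0}(\lambda)\le-\big(1/\sqrt2-C\sqrt\delta\big)\log n. \]
The function $w\mapsto\log|p(w)/(w-\lambda)|$ is subharmonic. Averaging it
against $\chi_{r_0}(\cdot-\lambda)$ and using \eqref{eq:phi}, we get
\[ \log|p'(\lambda)|\le\varphi(\lambda)+\Psi_{r_0}(\lambda)+C_\delta. \]
Since $\omega\ge C^{-1}n^{1/4}e^\varphi$ on $B_2$, formula \eqref{eq:kf}
yields
\[ \kappa_f(p,\lambda)\ge n^{1/2+1/4+1/\sqrt2-C\sqrt\delta}. \]
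The constant $C$ is absolute and $\delta$ is arbitrarily small. Together with
\eqref{eq:up}, this proves the theorem.
\end{proof}

\section{Extensions and open questions}\label{sec:ext}

\subsection{Rigidity of the spectrum}

Theorem~\ref{thm:comp} also gives estimates on the spectrum of $A+\sigma G$
in which neither $A$ nor $\sigma$ appears.

\begin{corollary}
Let $A\in\C^{n\times n}$ and $\sigma>0$. Let $p$ be the characteristic
polynomial of $A+\sigma G$, and $\Psi=\log|p|-\E\log|p|$. For every real $t$,
\[ \mathbb P\Big(\sup_{z\in\C}\Psi(z)\ge\frac{\log n}{\sqrt2}+t\Big)
   \le Ce^{-2\sqrt2\,t}. \]
For every real compactly supported function $h$ of class $C^2$,
\[ \Var\sum_\lambda h(\lambda)\le
   \frac{\log n+3}{16\pi^2}\Big(\int|\Delta h|\Big)^2. \]
\end{corollary}
\begin{proof}
By scaling, take $\sigma=1$. By Lemma~\ref{lem:weight}, $S=\sup e^\Psi$ is
finite and Lemma~\ref{lem:nodes} applies to $w=e^{3\varphi}$ and $m=3n$. Let
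$\gamma=2\sqrt2<3$. Interpolating $p^3$ at these nodes gives
\[ S^3\le2\sum_je^{3\Psi(z_j)}\le2S^{3-\gamma}\sum_je^{\gamma\Psi(z_j)}. \]
So $\E S^\gamma\le Cn^2$ by \eqref{eq:mom}, and Markov's inequality gives the
first bound. For the second, the centered sum equals
$\frac1{2\pi}\int\Psi\,\Delta h$. Apply Minkowski's inequality and
Theorem~\ref{thm:comp}.
\end{proof}

The constant $1/\sqrt2$ cannot be lowered, by Lambert's theorem for $A=0$
\cite{Lam}. The variance bound is unchanged when $h$ is dilated, so it
applies at all scales.

\subsection{Other distributions}

Our proof of Theorem~\ref{thm:comp} uses the unitary invariance of $G$. It
does not cover real Gaussian noise or discrete entries. We leave open whether
Theorem~\ref{thm:smooth} has an analogue in those models. In
Lemma~\ref{lem:event}, the main ingredient to replace is the negative moment
bound \eqref{eq:neg}.

\subsection{Computing the basis}

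The nodes of Lemma~\ref{lem:nodes} are obtained by an existence argument.
Once they are known, $O(\log T)$ significant bits of $n+1$ determinants
isolate the spectrum of $A+\sigma G$ with probability $1-C/T$. It would be
useful to compute such nodes quickly, and to adapt the piecewise
approximations of \cite{Mor21,IM} to a weight $\omega$ that is not radial.

\end{document}
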